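# Limited-Feedback Active Sensing for Compressive Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressive phase retrieval with feedback. A $K$-sparse vector $x\in\mathbb C^n$ is to be recovered, up to a global phase, from magnitudes of linear measurements, and the decoder may send a short message to the sensor partway through. Without feedback, recovering every such vector takes $4K-O(\log K)$ measurements. We show that one message of $b$ bits brings this number below $2K(1+2^{-b})$ for every $n$. A single bit gives $3K-1$. We also prove a converse for arbitrary matrices and feedback rules: a message of $\Theta(\log(1/\epsilon))$ bits is necessary and sufficient for $(2+\epsilon)K$ measurements. The converse treats the first measurements as the bar lengths of a planar linkage.

Our second result concerns noisy intensities. For all $n\ge K\ge4$, the least number of adaptive measurements that recovers every $K$-sparse signal with error proportional to the noise is exactly $3K-2$. Two messages totalling $\log_2K+O(1)$ bits attain it.

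## 1 Introduction

Compressive phase retrieval asks for a $K$-sparse signal $x\in\mathbb C^n$ given $|Ax|$, where the $m\times n$ matrix $A$ is ours to design. It models optical and quantum experiments whose detectors record only intensities. The irregular PhaseCode of Pedarsani, Lee and Ramchandran [1] recovers almost all non-zero components from about $4K$ measurements. It is called capacity-approaching because $4K-o(K)$ is a lower bound for recovering every signal.

One way of starting the decoder in [1] is an active sensing stage, in which some measurements are chosen after others have been observed. The lower bound, however, is proved for a fixed matrix. This raises the question we address: *how does the number of measurements needed for every signal depend on the number of bits fed back?*

We briefly review related work. Heinosaari *et al.* [3] show that a fixed matrix needs at least $4K-3-2\log_2K$ rows, even when $n=K$. An earlier argument of Finkelstein [8] gives $3K-2$. Generic matrices with $4K-2$ rows suffice for all $n$ [4, 5]. The fast algorithms of [2, 6, 7] use $O(K)$ random measurements and succeed with high probability on each fixed signal. Xu [9] proves that recovering almost every vector in $\mathbb C^K$ takes exactly $2K$ rows.

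Adaptive measurements have been used for non-sparse signals in quantum tomography [10]. In particular, Wang and Shang [11] recover every vector in $\mathbb C^K$ from $3K-2$ measurements by first locating its non-zero entries. Przybyłek and Siedlecki [12] use one adaptive sample in phaseless polynomial interpolation. To our knowledge, the trade-off between measurements and feedback bits has not been studied. We also know of no published adaptive scheme that improves on the constant 4 for all sparse signals when $n\ge2K$.

### 1.1 Main Contribution

Let $m^*(q)$ be the least number of measurements that recovers every $K$-sparse signal when one message with $q$ possible values is fed back. We first prove that, for all $n\ge K\ge2$,
$$
2K-2+\frac{K}{4q^3}\;\le\; m^*(q)\;\le\;2K-1+\Big\lceil\frac{2K-1}{q}\Big\rceil .
$$
This determines the number of bits needed for $(2+\epsilon)K$ measurements within a factor of three, up to an additive constant. If the message is sent after at least $2K-1$ measurements, the upper bound is optimal up to $O(\log K)$ measurements.

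The upper bound is a dimension count in the style of [4]. It borrows an idea from interactive communication [13], where a receiver names a test that separates its remaining candidates. The lower bound is the main work, since a message sent early leaves a continuum of candidates. It relies on the formula of Draisma *et al.* [14] for the amoeba dimension of a linear space.

Second, we show that stable recovery from noisy intensities takes exactly $3K-2$ adaptive measurements when $K\ge4$. The converse adapts Finkelstein's argument. The construction shows that an unknown support costs no additional measurement, however large $n$ is.

These results concern the number of measurements. Our decoders search over supports, and we make no claim about their running time.

## 2 Problem definition

Let $n\ge K\ge2$. A signal is $K$-sparse if it has at most $K$ non-zero entries. We identify a matrix with the indexed family of its rows and write
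$$
\Phi_A(x)=(|ax|^2)_{a\in A}=\Lambda_A(xx^*),\qquad \Lambda_A(Q)=(aQa^*)_{a\in A}.
$$
Recovering $x$ up to a global phase means recovering $xx^*$. For a set $S$ of $K$ indices, let $\mathcal X_S=\{xx^*:x\in\mathbb C^S\}$, and let $\mathcal X=\bigcup_S\mathcal X_S$. All norms are Euclidean.

A *two-stage scheme* consists of a matrix $A_0$ with $m_1$ rows, matrices $C_1,\dots,C_q$ with $m_2$ rows each, and an arbitrary feedback rule $s(\cdot)$. The decoder observes the *outcome* $y=\Phi_{A_0}(x)$, sends $s=s(y)$, and then observes $\Phi_{C_s}(x)$. We have three objectives.

- The scheme must be *correct*: the observations determine $xx^*$ for every $K$-sparse $x$.
- The number of measurements $m=m_1+m_2$ should be small.
- The number of feedback bits $\log_2q$ should be small.

Let $J_A(u)$ be the real derivative of $\Phi_A$ at $u\neq0$, so that $J_A(u)h=\Lambda_A(uh^*+hu^*)$. Its kernel contains $\mathbf iu$. If $J_A(u)h=0$, then for real $\tau$,
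$$
\Phi_A(u+\tau h)=\Phi_A(u-\tau h)=\Phi_A(u)+\tau^2\Phi_A(h).\tag{1}
$$
When $\tau\ne0$ and $h\notin\mathbb R\mathbf iu$, these two signals differ by more than a global phase (cf. [15]).

This gives Finkelstein's bound. If $A$ has at most $3K-3$ rows, take a non-zero $u\in\mathbb C^K$ annihilated by $K-1$ of them. Then $J_A(u)$ has rank at most $2K-2$, and (1) gives two signals that $A$ confuses.

We use the standard facts on dimension, stratification and selection for semialgebraic sets [16]. Dimensions of sets and of Jacobian kernels are real. Dimensions of complex subspaces are complex.

## 3 Two-stage sensing based on a short feedback message

The first stage narrows the signal down to a finite list. The message then names a matrix that separates the list. Each matrix fails on a thin set of outcomes, and we only need these $q$ sets to have no common point.

**Lemma 3.1.** *Let $A_0$ have $2K-1$ rows and no vanishing $K\times K$ minor. Then $\|\Lambda_{A_0}X\|\ge c\|X\|$ on $\mathcal X$ for some $c>0$, and every outcome comes from finitely many $X\in\mathcal X$.*

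*Proof.* Fix $S$ and consider all complex matrices $Q=vw^T$ with $v,w\in\mathbb C^S$. We have $aQa^*=(av)(\bar aw)$. If all $2K-1$ products vanish, then $K$ rows annihilate $v$ or $K$ conjugate rows annihilate $w$, so $Q=0$. By compactness, $\|\Lambda_{A_0}Q\|\ge c\|Q\|$ on this closed cone. Each fiber is therefore a bounded complex affine variety, and hence finite. ∎

**Lemma 3.2.** *Let $(\mathcal Q_p)_{p\in P}$ be a semialgebraic family of sets of non-zero Hermitian matrices, with $\dim P\le d$ and $\dim\mathcal Q_p\le r$. Suppose that $q(t-r)>d\ge0$. Then for almost all $C_1,\dots,C_q\in\mathbb C^{t\times n}$, every $p$ has an $s$ such that $\Lambda_{C_s}Q\ne0$ for all $Q\in\mathcal Q_p$.*

*Proof.* For fixed $Q\neq 0$, the rows $c$ with $cQc^*=0$ form a proper real algebraic set. So the matrices annihilating $Q$ have codimension at least $t$, and those annihilating some member of $\mathcal Q_p$ have codimension at least $t-r$. The $q$-tuples that fail for a given $p$ have codimension at least $q(t-r)$. Their union over $p$ has positive codimension. ∎

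**Proposition 3.3** (Achievability). *There is a correct scheme with $m_1=2K-1$ and $m_2=\lceil(2K-1)/q\rceil$.*

*Proof.* Take $A_0$ as in Lemma 3.1. A zero outcome means $x=0$. The outcomes of unit norm form a set $P$ of dimension at most $2K-2$. For $y\in P$, let $\mathcal Q_y$ be the finite set of differences of distinct members of $\mathcal X$ with outcome $y$. Apply Lemma 3.2 with $r=0$. On observing $y\neq0$, send the index assigned to $y/\|y\|$. ∎

For $q=1$ this is the known bound $4K-2$, for $q=2$ it is $3K-1$, and for $q=2K-1$ it is $2K$. By [9], no finite $q$ goes below $2K$.

In any correct scheme, the stack of $A_0,C_1,\dots,C_q$ is a fixed matrix that determines every signal. Therefore
$$
m_1+qm_2\ge\max\{3K-2,\;4K-3-2\log_2K\}.\tag{2}
$$
If $m_1\ge2K-1$, this gives $m\ge2K-1+(2K-2-2\log_2K)/q$, which nearly matches Proposition 3.3. For smaller $m_1$ it says little: it allows $m_1=m_2=K$ with $q=3$. The rest of this section rules out such schemes.

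### 3.1 Rigidity-Based Analysis of the First Stage

For the converse we restrict the signal to $V=\mathbb C^K$ and regard rows as elements of the dual space $V^*$. A family $E$ of rows is *free* on a complex space if $J_E(u)$, restricted to that space, is onto at some point $u$ of it. It is then onto at almost every point.

Fix a free subfamily $E\subseteq A_0$ whose size is the maximum rank of $J_{A_0}$ on $V$. Call a semialgebraic set $Y\subseteq V\setminus\{0\}$ *dominant* if $\dim\Phi_E(Y)=|E|$.

**Lemma 3.4.** *Suppose that $\operatorname{rank}J_{A_0\cup C_s}(u)\le2K-2$ for every $s$ and every $u$ in a dominant set $Y$. Then no feedback rule is correct.*

*Proof.* Split $Y$ into finitely many smooth manifolds on which all $q$ ranks are constant. By Sard's theorem, one of them, $M$, has a point $u_0$ where $\Phi_E|_M$ is a submersion. Near $u_0$ in $M$, choose smooth vectors $h_s(u)\in\ker J_{A_0\cup C_s}(u)\setminus\mathbb R\mathbf iu$.

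The map $J_E(u_0)$ is onto, and $J_{A_0}$ never has rank above $|E|$. Hence $\Phi_{A_0}$ is a function of $\Phi_E$ on a neighborhood of $u_0$ in $V$.

For small $\tau>0$, the implicit function theorem gives $u_s\in M$ near $u_0$ with $\Phi_E(u_s+\tau h_s(u_s))=\Phi_E(u_0)$. By (1), the two signals $u_s\pm\tau h_s(u_s)$ both have outcome $\Phi_{A_0}(u_0)$, and $C_s$ confuses them. So every message fails on this outcome. ∎

We thus need to make rows of every $C_s$ redundant while keeping an open set of outcomes. As an example, let the first stage measure $|x_1|,|x_2|,|x_3|$, viewed as the lengths of three bars in the plane.

- The row $x_1+x_2+x_3$ can be made to vanish whenever the lengths satisfy the triangle inequalities.
- The row $x_1+x_2$ can vanish only if $|x_1|=|x_2|$. However, its derivative becomes redundant when the two bars are *folded* onto a line, and this is possible for all lengths.

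We will show that these two moves suffice in general.

By [14, Theorem 1.3.1], the maximum rank of $J_F$ for a family $F$ of non-zero functionals is
$$
\min\sum_i(2\operatorname{rank}F_i-1),\tag{3}
$$
where the minimum is over partitions of $F$ into non-empty parts $F_i$. In particular, it depends only on the ranks of the subfamilies.

For a subspace $L$ of functionals, put
$$
d(L)=2\dim L-|E\cap L|.
$$
By (3), $E$ is free exactly when it has no zero member and $d(L)\ge1$ for all $L\ne0$. The same criterion applies to any family. Counting also gives
$$
d(L+L')+d(L\cap L')\le d(L)+d(L').\tag{4}
$$
One may think of $d(L)=1$ as a rigid body, and of $d(L)=2$ as a linkage with one internal motion. The next lemma folds many linkages at once.

**Lemma 3.5.** *Let $E\cup\{c_1,\dots,c_k\}$ be free on a subspace $W\subseteq V$ of dimension $N\ge1$. Suppose there are subspaces $R_j\subseteq L_j\subseteq W^*$ with*
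$$
c_j\in L_j,\qquad d(L_j)=2,\qquad d(R_j)=1,\qquad L_j\cap(L_1+\dots+L_{j-1})\subseteq R_j .
$$
*Then there is a dominant set $Y\subseteq W$ at each point $u$ of which every $J_{c_j}(u)|_W$ lies in the row span of $J_E(u)|_W$.*

*Proof.* All derivatives are taken on $W$ or on its quotients. Let $r_j=\dim L_j$ and $E_j=E\cap L_j$. The family $E_j$ is non-empty, because $d(R_j)=1$. It has $2r_j-2$ members, so by freeness it spans $L_j$. Write $u_j\in L_j^*$ for the image of $u\in W$, and regard $E_j$ and $c_j$ as functionals on $L_j^*$.

Let $\Delta_j\subseteq L_j^*$ be the set where $J_{E_j\cup\{c_j\}}$ is not onto. It has dimension at most $2r_j-1$. Consider the critical values of $\Phi_{E_j}$, together with the values whose fiber meets $\Delta_j$ in dimension at least two. They form a set of dimension less than $|E_j|$. Call a value *good* if it is outside the closure of this set. Define
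$$
T_j=\{z\in\Delta_j:\Phi_{E_j}(z)\text{ is good}\},\qquad Y_j=\{u\in W\setminus\{0\}:u_i\in T_i\text{ for all }i\le j\}.
$$
The set $T_j$ omits $0$ and is invariant under non-zero complex scalars. Each fiber of $\Phi_{E_j}$ meets it in finitely many phase circles. On $T_j$, the row $J_{c_j}$ lies in the row span of $J_{E_j}$. It therefore suffices to show that $Y_k$ is dominant.

Say that $Y_j$ is *large* if $\dim(Y_j\setminus Z)\ge2N-j$ for every proper complex algebraic set $Z\subset W$. Clearly $Y_0$ is large.

*Step 1. If $Y_j$ is large, then for every such $Z$ and every semialgebraic $B\subset\mathbb R^{E}$ with $\dim B<|E|$,*
$$
\dim\{u\in Y_j\setminus Z:\Phi_E(u)\notin B\}\ge2N-j.\tag{5}
$$

When $u_1,\dots,u_j\neq0$, put $W_u=\{v\in W:v_i\in\mathbb Cu_i\text{ for all }i\le j\}$. This subspace is defined by the equations $v_i\wedge u_i=0$, whose coefficients are complex linear in $u$. Hence its dimension, and the ranks of all subfamilies of $E$ on it, are constant outside a proper complex algebraic set $Z_0$. By (3), so is
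$$
\delta=\min_{v\in W_u}\dim\ker\big(J_E(v)|_{W_u}\big).
$$

To bound $\delta$, take $u\notin Z_0$ at which $J_{E\cup\{c_1,\dots,c_k\}}$ is onto. Suppose that $h\in W_u$ and $J_E(u)h=0$. Then $h_i=\lambda_iu_i$, and any member of $E_i$ forces $\operatorname{Re}\lambda_i=0$. Thus $J_{c_i}(u)h=0$ for all $i\le j$, which gives $\delta\le2N-|E|-j$.

Let $Y'$ consist of the points $u\in Y_j$ with $\dim\ker(J_E(u)|_{W_u})\le\delta$. If $u\in Y_j\setminus Z_0$, then almost every point of $W_u$ belongs to $Y'$. So the closure of $Y'\setminus Z$ contains $Y_j\setminus(Z\cup Z_0)$, and $\dim(Y'\setminus Z)\ge2N-j$.

On a fiber of $\Phi_E|_{Y'}$, only finitely many spaces $W_u$ occur. The points with a given $W_u$ form a set of dimension at most $\delta$, by the definition of $Y'$. The preimage of $B$ in $Y'$ therefore has dimension at most $|E|-1+\delta<2N-j$. This proves (5).

*Step 2. If $Y_{j-1}$ is large, then so is $Y_j$.*

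Let $H=L_1+\dots+L_{j-1}+R_j$, so that $H\cap L_j=R_j$. Let $P_u$ be the affine space of vectors in $W$ that agree with $u$ on $H$. Given $Z$, the set $Z_1=\{u:P_u\subseteq Z\}$ is also a proper complex algebraic set. By Step 1,
$$
U=\{u\in Y_{j-1}\setminus Z_1:\Phi_{E_j}(u_j)\text{ is good}\}
$$
has dimension at least $2N-j+1$.

Fix $u\in U$. Then $P_u\subseteq Y_{j-1}$, and the map $v\mapsto v_j$ sends $P_u$ onto
$$
\Omega=\{z\in L_j^*:z=u_j\text{ on }R_j\}.
$$
This affine space has real dimension $2p$, where $p=r_j-\dim R_j\ge1$. The family $E'=E_j\setminus R_j$ has $2p-1$ members.

At any $z\in\Omega$ with a good value, $\ker J_{E_j}(z)$ is two-dimensional and contains $\mathbf iz$. The vector $\mathbf iz$ is not tangent to $\Omega$, since the members of $E\cap R_j$ are non-zero at $z$. Hence $\Phi_{E'}|_\Omega$ is a submersion at $z$.

Consequently, every value near $\Phi_{E'}(u_j)$ has a non-empty level set in $\Omega$, which is a smooth curve with a good value of $\Phi_{E_j}$. The curve is compact because $E_j$ spans $L_j$. At a point $z$ maximizing $|c_j|^2$ on it, $J_{c_j}(z)$ annihilates both the tangent and $\mathbf iz$. These two vectors span $\ker J_{E_j}(z)$, so $z\in T_j$.

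It follows that $\dim(T_j\cap\Omega)\ge2p-1$. Thus $Y_j\cap P_u$ has codimension at most one in $P_u$, whereas $Z\cap P_u$ has codimension at least two. The spaces $P_u$, $u\in U$, are parallel, and their union has dimension at least $2N-j+1$. Therefore $\dim(Y_j\setminus Z)\ge2N-j$.

By induction, $Y_k$ is large. If it were not dominant, taking $B=\Phi_E(Y_k)$ would contradict (5). ∎

### 3.2 Does it help to send the message early?

Write
$$
m=2K-2+g,\qquad \varphi=2K-1-|E|.
$$
Here $\varphi$ counts the degrees of freedom left when the message is sent. Lemma 3.4 with $Y=V\setminus\{0\}$ shows that a correct scheme has $g\ge1$. We now show that an early message forces $g$ to be large.

**Lemma 3.6.** *Every correct two-stage scheme satisfies $\varphi<4q(q+1)g$.*

*Proof.* Suppose that $\varphi\ge4q(q+1)g$. We construct the set required by Lemma 3.4.

*Making rows vanish.* Start with $W=V$. Suppose some $C_s$ has fewer than $g$ rows vanishing on $W$, and has a row $c$, non-zero on $W$, such that $E$ is free on $W\cap\ker c$. Then replace $W$ by $W\cap\ker c$, and repeat. The process stops after $\kappa\le qg$ steps. Put $N=\dim W=K-\kappa$, which is positive because $2\kappa<\varphi$.

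Call $s$ *settled* if at least $g$ rows of $C_s$ vanish on $W$, or if $J_{A_0\cup C_s}(u)|_W$ has rank at most $2N-2$ for all $u\in W$. In either case $J_{A_0\cup C_s}(u)$ has rank at most $2K-2$ on $V$, for every $u\in W$.

If $s$ is unsettled, then $J_{E\cup C_s}|_W$ has rank $2N-1$ at almost every point of $W$. Indeed, the rows of $J_E$ span those of $J_{A_0}$ wherever $J_E$ is onto.

*Choosing rows to fold.* We will choose $2\kappa+g$ rows from each unsettled $C_s$. Their total number is $k\le q(2q+1)g$. Hence $2k+2\kappa\le\varphi$, that is,
$$
|E|+2k\le2N-1.\tag{6}
$$
We work in $W^*$ and construct $c_j,L_j,R_j$ as in Lemma 3.5. We also maintain a subspace $M_j\supseteq L_1+\dots+L_j$ such that $d(M_j)\le2j$ and every subspace strictly containing $M_j$ has larger $d$. Start with $M_0=0$.

Suppose that $c_j$ is to come from $C_s$, and take a generic $u\in W$. The rows $J_a(u)$ with $a\in M_{j-1}\cup E$ span a real space of dimension at most
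$$
2\dim M_{j-1}+|E\setminus M_{j-1}|=d(M_{j-1})+|E|<2N-1,
$$
by (6). Choose $c_j\in C_s$ with $J_{c_j}(u)$ outside this span. Then $c_j\notin M_{j-1}$, and $E\cup\{c_1,\dots,c_j\}$ is free on $W$. In particular, no member of $E$ is a multiple of $c_j$.

Since the vanishing process has stopped, $E$ is not free on $W\cap\ker c_j$, whose dual is $W^*/\mathbb Cc_j$. So there is a subspace $L_j\ni c_j$ with $\dim L_j\ge2$ and $|E\cap L_j|\ge2(\dim L_j-1)$. Freeness of $E\cup\{c_j\}$ forces equality, so $d(L_j)=2$.

Since $L_j+M_{j-1}$ strictly contains $M_{j-1}$, inequality (4) gives $d(L_j\cap M_{j-1})\le1$. Let $R_j$ be this intersection if it is non-zero. Otherwise let $R_j$ be the span of one member of $E\cap L_j$.

Finally, among the subspaces containing $M_{j-1}+L_j$, let $M_j$ minimize $d$ and, subject to this, have the largest dimension. By (4), $d(M_j)\le d(M_{j-1})+2$. This completes the induction.

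*Counting the rank.* Lemma 3.5 gives a dominant set $Y\subseteq W$. For $u\in Y$ and unsettled $s$, the rank of $J_{A_0\cup C_s}(u)$ on $W$ is at most $m-(2\kappa+g)$. Passing to $V$ adds at most $2\kappa$, so the rank is at most $m-g=2K-2$. The same bound holds for settled $s$. By Lemma 3.4, the scheme is not correct. ∎

**Theorem 3.7** (Converse for one message). *Every correct two-stage scheme has $m\ge2K-2+K/(4q^3)$.*

*Proof.* We have $m_2\le m-|E|<\varphi+g$. By (2), $m+(q-1)m_2\ge3K-2$. Lemma 3.6 now gives
$$
K\le g+(q-1)(\varphi+g)\le qg+4q(q^2-1)g\le4q^3g.\qquad∎
$$

**Corollary 3.8.** *Let $1/K\le\epsilon\le1$. The least number $b$ of bits for which a correct two-stage scheme with $m\le(2+\epsilon)K$ exists satisfies*
$$
\tfrac13\log_2(1/\epsilon)-2\le b\le\log_2(1/\epsilon)+2 .
$$

*Proof.* Proposition 3.3 gives such a scheme once $2^b\ge2/\epsilon$. Conversely, Theorem 3.7 gives $K/(4\cdot8^b)\le\epsilon K+2\le3\epsilon K$. ∎

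## 4 Three-stage sensing based on support-wise decoding and list selection

We now add noise to the intensities, as in [2], and let the noise be adversarial. Rows have norm at most one, and a query $a$ returns $|ax|^2+w$ with $|w|\le\eta$. Each query may depend on all earlier answers. A scheme is *stable* if its output satisfies
$$
\|\hat X-xx^*\|\le\Gamma\eta
$$
for every $K$-sparse $x$, every $\eta\ge0$ and every admissible noise. The constant $\Gamma$ may depend on $n$, $K$ and the design. The symbol $\lesssim$ hides constants of the same kind.

**Proposition 4.1** (Converse for arbitrary feedback). *A scheme with at most $3K-3$ queries has worst-case error at least $\sqrt{2\eta}$, even if it is told $\eta$. In particular, it is not stable.*

*Proof.* Answer $0$ to the first $K-1$ queries. Choose a unit vector $u\in\mathbb C^K$ annihilated by them, and answer each later query $a$ with $|au|^2$. The resulting Jacobian at $u$ has at most $2K-2$ non-zero rows. Its kernel therefore contains a unit vector $h\in\mathbb C^K$ with $u^*h$ real.

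By (1), the answers are admissible for both signals $u\pm\sqrt\eta\,h$. The corresponding matrices are at distance $2\sqrt\eta\,\|uh^*+hu^*\|\ge2\sqrt{2\eta}$. ∎

The matching construction has three stages. The first two use $3K-3$ measurements and give one estimate for each possible support, which is accurate when the support is the true one. The third selects among these estimates. Finitely many exceptional outcomes need a longer second stage, but these turn out to need no third stage.

**Lemma 4.2.** *Let $K\ge4$. There are a matrix $A_0$ as in Lemma 3.1, matrices $C_1,\dots,C_4$ with $K-2$ rows, and a matrix $C_5$ with $K-1$ rows, with the following property. Write $\Lambda_s=\Lambda_{A_0\cup C_s}$. Every unit outcome $y$ has an index $s=s(y)$ and a number $\delta_y>0$ such that*
$$
\|\Lambda_s(X-X')\|\ge\delta_y\|X-X'\|\tag{7}
$$
*whenever $\|\Lambda_{A_0}X-y\|<\delta_y$ and $X,X'$ lie in a common $\mathcal X_S$. If $s=5$, it suffices that $X,X'\in\mathcal X$.*

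*Proof.* Choose $A_0$ generically, so that in particular none of its minors vanishes. Fix $S$ and a non-zero $x\in\mathbb C^S$. We count the conditions on $A_0$ under which exactly $l$ rows annihilate $x$ and $\ker(J_{A_0}(x)|_{\mathbb C^S})$ has dimension $j+1$.

The vanishing rows impose $2l$ conditions. On the set $ax\ne0$, the map $a\mapsto J_a(x)|_{\mathbb C^S}$ is a submersion onto an open set of real covectors annihilating $\mathbf ix$. The other rows therefore give a $(2K-1-l)\times(2K-1)$ real matrix ranging over an open set. Requiring it to have nullity $j\ge l$ imposes $j(j-l)$ conditions.

Hence, for generic $A_0$, the complex lines $\mathbb Cx$ with given $(l,j)$ form a set of dimension at most
$$
2K-2-2l-j(j-l).\tag{8}
$$
For $j\ge2$, this is at most $2(K-1-j)$. It is strictly smaller if $j\ge3$ and $l<j$.

Let $j(y)$ be the largest $j$ over all $S$ and all $x\in\mathbb C^S$ with outcome $y$. By (8), $j(y)\le K-1$. Call $y$ *exceptional* if $j(y)=K-1$. There are finitely many exceptional unit outcomes, and since $K\ge4$, each has $K-1$ zero entries. No minor of $A_0$ vanishes, so every signal with an exceptional outcome has exactly $K$ non-zero entries.

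Let $\mathcal Q_y$ consist of the following non-zero matrices:

- the differences of distinct members of $\mathcal X$ with outcome $y$;
- the matrices $xh^*+hx^*$, where $x$ has outcome $y$, the vectors $x,h$ lie in a common $\mathbb C^S$, $J_{A_0}(x)h=0$, $\|h\|=1$, and $x^*h$ is real.

By Lemma 3.1, $\dim\mathcal Q_y\le\max\{0,j(y)-1\}$. Apply Lemma 3.2 with $q=4$ and $t=K-2$ to each class of non-exceptional unit outcomes. For $j(y)\le1$, its hypothesis is $4(K-2)>2K-2$. For $j(y)=j\in[2,K-2]$, it is $4(K-1-j)>2(K-1-j)$. Both hold, so one generic choice of $C_1,\dots,C_4$ serves all these classes.

For the exceptional outcomes, apply the lemma with $q=1$, $t=K-1$, $r=K-2$ and $d=0$ to obtain $C_5$. In every case, $\Lambda_{s(y)}$ annihilates no member of $\mathcal Q_y$.

Suppose that (7) fails for every $\delta_y>0$. Then there are admissible pairs $X_\nu\ne X'_\nu$ with
$$
\Lambda_{A_0}X_\nu\to y,\qquad \Lambda_s\frac{X_\nu-X'_\nu}{\|X_\nu-X'_\nu\|}\to0 .
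$$
Both sequences are bounded by Lemma 3.1. Pass to limits $X$ and $X'$, which both have outcome $y$. If $X\ne X'$, then $\Lambda_s$ annihilates $X-X'\in\mathcal Q_y$, a contradiction.

If $X=X'=xx^*$, then along a subsequence both sequences lie in one $\mathcal X_S$. For exceptional $y$, this holds because $x$ has $K$ non-zero entries. The set $\mathcal X_S$ is a smooth manifold near $X$, so a subsequence of the normalized differences converges to a non-zero tangent vector $xh^*+hx^*$. This vector is annihilated by $\Lambda_s$ and is a multiple of a member of $\mathcal Q_y$, again a contradiction. ∎

**Proposition 4.3** (Stable achievability). *For $K\ge4$ and $q\ge1$, there is a stable scheme with at most $3K-3+\lceil(2K-1)/q\rceil$ measurements. It uses one message with five values and one with $q$ values, and it does not need to know $\eta$.*

*Proof.* All matrices can be scaled to have rows of norm at most one. Let $X\in\mathcal X_S$ be the true signal.

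*First message.* Cover the compact set of unit outcomes by finitely many open balls with centers $y$ and radii $\delta_y/2$. Given the noisy first-stage data $z$, choose a center $y$ with $\big\|z/\|z\|-y\big\|<3\delta_y/4$ and send $s=s(y)$. If $z=0$ or there is no such center, send any index.

Let $c_0>0$ be a sufficiently small constant. If $\eta<c_0\|X\|$, such a center exists and lies within $\delta_y$ of the normalized noiseless outcome. By homogeneity, (7) then applies to $X$. If instead $\eta\ge c_0\|X\|$, Lemma 3.1 gives $\|X\|+\|X'\|\lesssim\eta+\|\Lambda_{A_0}(X-X')\|$ for all $X'\in\mathcal X$. In both cases,
$$
\|X-X'\|\lesssim\eta+\|\Lambda_s(X-X')\|\tag{9}
$$
for all $X'\in\mathcal X_S$, and for all $X'\in\mathcal X$ if $s=5$.

*The list.* Measure with $C_s$, and let $\tilde X\in\mathcal X$ be a least-squares fit to all data so far. Then $\|\Lambda_s(\tilde X-X)\|\lesssim\eta$. If $s=5$ or $\tilde X=0$, output $\tilde X$. It is accurate by (9), and at most $3K-2$ measurements were used.

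Otherwise, for each $K$-set $T$, let $X_T$ minimize $\|\Lambda_s(\,\cdot-\tilde X)\|$ over $\mathcal X_T$. Choose these minimizers as semialgebraic, positively homogeneous functions of $\tilde X$. Since $X\in\mathcal X_S$, we have $\|\Lambda_s(X_S-X)\|\lesssim\eta$. By (9), $\|X_S-X\|\lesssim\eta$.

*Second message.* Form the tuple of directions
$$
Q_{TT'}=\frac{X_T-X_{T'}}{\|X_T-X_{T'}\|},
$$
using a fixed unit Hermitian matrix when $X_T=X_{T'}$. This tuple depends only on $s$ and $\tilde X/\|\tilde X\|$. The closure $P$ of the set of all such tuples is therefore compact and semialgebraic, of dimension at most $2K-2$.

Lemma 3.2 with $r=0$ gives matrices $D_1,\dots,D_q$, each with $\lceil(2K-1)/q\rceil$ rows, such that
$$
\max_\sigma\min_{T,T'}\|\Lambda_{D_\sigma}Q_{TT'}\|
$$
is positive on $P$. By continuity, it is bounded below by a positive constant.

Send a maximizing $\sigma$, measure with $D_\sigma$, and output the $X_T$ that best fits these last measurements. Since $X_S$ fits them to within $O(\eta)$,
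$$
\|X_T-X_S\|\lesssim\|\Lambda_{D_\sigma}(X_T-X_S)\|\lesssim\eta .
$$
Hence $\|X_T-X\|\lesssim\eta$. ∎

Taking $q=2K-1$ and using Proposition 4.1 gives the exact count.

**Corollary 4.4.** *For all $n\ge K\ge4$, the least number of measurements of a stable adaptive scheme is $3K-2$. It is attained with $\log_2K+O(1)$ bits of feedback.*

When $n=K$ there is only one support, so the third stage is unnecessary. The proof of Lemma 4.2 then works for all outcomes with $q=2$ and $t=K$. Thus a single bit gives stable recovery of every vector in $\mathbb C^K$ from $3K-1$ measurements, one more than the optimum under unlimited feedback.

## 5 Conclusion

We have measured the value of active sensing under the guarantee for which $4K$ is the passive limit, namely recovery of every $K$-sparse signal. One bit of feedback lowers the count to $3K-1$. A message of $\Theta(\log(1/\epsilon))$ bits is necessary and sufficient for $(2+\epsilon)K$ measurements, so reaching $2K+O(1)$ takes $\Theta(\log K)$ bits. With noisy intensities and error proportional to the noise, the exact count is $3K-2$. None of these counts depends on the signal length.

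Some questions remain open. We have located the excess over $2K-2$ only between the orders $K/q^3$ and $K/q$, unless the message is sent late. Theorem 3.7 covers one message and does not address bits spread over several rounds. We have also not estimated the stability constant $\Gamma$. Finally, it would be interesting to attain these counts with a fast decoder based on sparse-graph codes.
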